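# Sharp Upper Bound on the Partition Function from Max-sum Arc Consistency of Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract** *Arc consistency bounds the max-sum constraint satisfaction problem (CSP) from above, and its optimal form gives the best bound that stays valid on all graph covers. For the sum-product CSP, that is, for the partition function $Z$ of a Markov random field, the analogous bound is weak. The Bethe approximation $Z_B$ is often much more accurate, but it is not a bound.*

*We show how to turn it into one. Maximizing the Bethe objective is a max-sum CSP whose labels are probability distributions. For every pairwise model with $n$ variables and $q$ labels, we prove that $\log Z$ exceeds Schlesinger's upper bound on this CSP by at most $\frac n3\log q$. The graph and the weights are arbitrary, and the constant $1/3$ is optimal. We deduce that for fixed $n\ge3$ the largest possible ratio $Z/Z_B$ has order exactly $q^{n/3}$, and that $Z\le 2^{n/3}Z_B$ for attractive models with two labels. We also prove $Z\le q^{0.382n}Z_B$ for all pairwise models. The new bound is within a factor $q^{n/3}$ of the best bound valid on all covers, whereas sum-product arc consistency and tree-reweighted bounds can miss it by $q^{(1-o(1))n}$.*

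## 1 Introduction

A soft constraint satisfaction problem (CSP) assigns a weight to each labeling of $n$ variables with $q$ labels. The max-sum CSP asks for the largest weight. The sum-product CSP asks for the partition function $Z$ of the corresponding Markov random field. Both are hard, so one looks for upper bounds that can be certified by local operations on the network.

In the max-sum case there is a canonical answer. Schlesinger's upper bound [15, 22] is decreased by max-sum diffusion, and its minimum is the value of a linear program. No smaller bound holds on all covers of the graph [14].

Werner and Shekhovtsov [23] extended this bound and the underlying arc consistency to other semirings, including the sum-product one. They noted that the resulting bound on $Z$ is poor and pointed to the tree-reweighted bounds [18] as better ones. This leaves the question of what plays the role of optimal arc consistency for the partition function.

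A natural candidate is the Bethe approximation $Z_B$, whose stationary points are the fixed points of belief propagation [24]. It can be smaller than $Z$, and for attractive models with two labels it is never larger [12]. To use it as an upper bound, one must know how large $Z/Z_B$ can be.

For the Bethe approximation of the permanent, this was settled by Anari and Rezaei [1]. For general pairwise models, the best bound known to us that is independent of the weights is due to Weller and Jebara [20]. It reads $Z\le q^\tau Z_B$, where $\tau$ is the size of a smallest feedback vertex set. On complete graphs $\tau=n-2$, and the bound is almost trivial. Guarantees obtained by correlation rounding [11, 6] and the guarantee for tree-reweighted bounds in [5] allow an error in $\log Z$ that grows with the weights.

We show that the right exponent is $n/3$. We view the Bethe maximization as a max-sum CSP and apply Schlesinger's relaxation to it. Adding $\frac n3\log q$ to the result gives an upper bound on $\log Z$ for every graph and all weights, including hard constraints (Theorem 1). Disjoint triangles give equality. From this we obtain the sharp exponent for the ordinary Bethe approximation (Theorems 2 and 3). We also show that the new bound has a worst-case guarantee that the bounds of [23, 18] lack (Theorems 4 and 5).

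The proof has two steps. The first erases a random set of variables and follows the conditional entropies as the erasure probability varies. This device is known from the area theorem of coding theory [3, 8] and from the pinning lemma [9, 10]. The second step is new, as far as we know. It packs many different conditionings of one distribution into a single solution of Schlesinger's relaxation. At the constant $1/3$, the conditionings needed by the first step exactly fill the room available in the second.

Logarithms are natural, $H$ is entropy and $I$ is mutual information. For a distribution $\pi$ on pairs, $I(\pi)$ is the mutual information of the two coordinates. We put $-\infty\cdot0=0$.

## 2 Partition Function and Bethe Approximation

We use the notation of [23], in the logarithmic domain. Let $T$ be a set of $n$ **variables** and $E\subseteq\binom T2$ a set of **variable pairs**. Let $N_t$ be the set of neighbors of $t$ in the graph $\langle T,E\rangle$, and let $X$ be a set of $q$ **labels**. Throughout,

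$$L=n\log q .$$

A **problem** $\mathbf g$ is given by weights $g_{t,x}$ and $g_{tt',xx'}=g_{t't,x'x}$ in $\mathbb R\cup\{-\infty\}$. The weight of a labeling $\mathbf x\in X^T$ and the **log-partition function** are

$$F(\mathbf x\,|\,\mathbf g)=\sum_{t\in T}g_{t,x_t}+\sum_{\{t,t'\}\in E}g_{tt',x_tx_{t'}},\qquad F(\mathbf g)=\log\sum_{\mathbf x\in X^T}\exp F(\mathbf x\,|\,\mathbf g).\tag{1}$$

A **relaxed labeling** $\boldsymbol\mu$ consists of a distribution $\mu_t$ on $X$ for each variable and a distribution $\mu_{tt'}$ on $X^2$, with marginals $\mu_t$ and $\mu_{t'}$, for each variable pair. We write $\mathbf g\boldsymbol\mu$ for the sum of the expected weights of all variables and pairs. Schlesinger's relaxation of the max-sum CSP has the value $\mathrm{LP}(\mathbf g)=\max_{\boldsymbol\mu}\mathbf g\boldsymbol\mu$.

For any real numbers $\varphi_{tt',x}$, every $\mathbf g\boldsymbol\mu$ is at most **Schlesinger's upper bound**

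$$\bar F_{\max}(\mathbf g,\boldsymbol\varphi)=\sum_t\sup_x\Big[g_{t,x}-\sum_{t'\in N_t}\varphi_{tt',x}\Big]+\sum_{\{t,t'\}\in E}\sup_{x,x'}\big[g_{tt',xx'}+\varphi_{tt',x}+\varphi_{t't,x'}\big],\tag{2}$$

because the terms $\varphi$ cancel in expectation. By duality, the infimum of (2) over $\boldsymbol\varphi$ is $\mathrm{LP}(\mathbf g)$ [22].

The **Bethe approximation** of $F(\mathbf g)$ is

$$B(\mathbf g)=\max_{\boldsymbol\mu}\Big[\mathbf g\boldsymbol\mu+\sum_{t\in T}H(\mu_t)-\sum_{\{t,t'\}\in E}I(\mu_{tt'})\Big].\tag{3}$$

We write $Z=\exp F(\mathbf g)$ and $Z_B=\exp B(\mathbf g)$.

Once the $\mu_t$ are fixed, each $\mu_{tt'}$ in (3) can be optimized separately. So (3) is itself a max-sum CSP, as was observed and used in [21, 7, 19]. We call a distribution on $X$ a **belief**.

**Definition 1.** *The* **belief problem** *$\hat{\mathbf g}$ has the graph $\langle T,E\rangle$, all beliefs as labels, and the weights*

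$$\hat g_{t,p}=\sum_xg_{t,x}\,p_x+H(p),\qquad \hat g_{tt',pp'}=\max_\pi\Big[\sum_{x,x'}g_{tt',xx'}\,\pi_{xx'}-I(\pi)\Big],\tag{4}$$

*where $\pi$ ranges over the distributions on $X^2$ with marginals $p$ and $p'$.*

**Definition 2.** *The* **relaxed Bethe value** *$\bar B(\mathbf g)$ is the supremum of $\hat{\mathbf g}\boldsymbol\nu$ over the relaxed labelings $\boldsymbol\nu$ of $\hat{\mathbf g}$ in which all distributions have finite support.*

The best labeling of $\hat{\mathbf g}$ has weight $B(\mathbf g)$. Hence, for any real numbers $\varphi_{tt',p}$,

$$B(\mathbf g)\le\bar B(\mathbf g)\le\bar F_{\max}(\hat{\mathbf g},\boldsymbol\varphi).\tag{5}$$

Restricting $\hat{\mathbf g}$ to point masses gives back $\mathbf g$, so also $\mathrm{LP}(\mathbf g)\le\bar B(\mathbf g)$.

## 3 Upper Bound

Our main result is the following theorem. We prove it in §3.1–3.2 and show in §3.3 that it is sharp.

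**Theorem 1.** *Every problem $\mathbf g$ satisfies*

$$F(\mathbf g)\le\bar B(\mathbf g)+\frac n3\log q .$$

We may assume $F(\mathbf g)>-\infty$. In §3 and §4, $\mathbf x$ is a random labeling drawn with probability $\exp[F(\mathbf x\,|\,\mathbf g)-F(\mathbf g)]$, and $A=\mathbb E\,F(\mathbf x\,|\,\mathbf g)$ is its average weight. Then $A$ is finite and

$$F(\mathbf g)=A+H(\mathbf x).\tag{6}$$

### 3.1 Erasing Variables

For $U\subseteq T$, suppose that the labels in $U$ are erased and the others are known. Define

$$h_U=H(\mathbf x_U\,|\,\mathbf x_{T\setminus U}),\qquad \sigma_U=\sum_{t\in U}H(x_t\,|\,\mathbf x_{T\setminus U}),$$

$$j_U=\sum_{\{t,t'\}\in E,\ t,t'\in U}I(x_t;x_{t'}\,|\,\mathbf x_{T\setminus U}),\qquad b_U=\sigma_U-j_U .$$

Thus $h_U$ is the remaining entropy and $b_U$ is its Bethe estimate.

For $s\in[0,1]$, let $U_s$ contain each variable independently with probability $s$. Let $h(s)$, $\sigma(s)$, $j(s)$, $b(s)$ be the expectations of the four quantities at $U=U_s$. They are polynomials in $s$ that vanish at $0$. Moreover, $h(1)=H(\mathbf x)$ and $b(s)\le\sigma(s)\le sL$.

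**Lemma 1.** *We have*

$$s\,h'(s)=\sigma(s),\qquad s\,\sigma'(s)\ge\sigma(s)+2j(s),\tag{7}$$

*and consequently*

$$H(\mathbf x)\le\frac L3+\frac23\int_0^1\frac{b(s)}s\,\mathrm ds.\tag{8}$$

*Proof.* For any set function $f$, differentiating with respect to the inclusion probability of each variable gives

$$s\,\frac{\mathrm d}{\mathrm ds}\,\mathbb E f_{U_s}=\mathbb E\sum_{t\in U_s}\big(f_{U_s}-f_{U_s\setminus\{t\}}\big).$$

For $t\in U$, the chain rule gives

$$h_U-h_{U\setminus\{t\}}=H(x_t\,|\,\mathbf x_{T\setminus U}),$$

$$\sigma_U-\sigma_{U\setminus\{t\}}=H(x_t\,|\,\mathbf x_{T\setminus U})+\sum_{t'\in U\setminus\{t\}}I(x_t;x_{t'}\,|\,\mathbf x_{T\setminus U}).$$

Sum over $t\in U$. Each pair inside $U$ is counted twice, and pairs not in $E$ contribute non-negative terms. This proves (7).

By (7), $s\,(h-\sigma/3)'\le\frac23(\sigma-j)=\frac23b$. Dividing by $s$, integrating, and using $\sigma(1)\le L$ gives (8). ∎

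### 3.2 Packing Conditional Marginals

Let $\mathbf y$ be a labeling of finite weight. Let $\boldsymbol\mu^{U,\mathbf y}$ be the relaxed labeling formed by the marginals of $\mathbf x$ conditioned on $\mathbf x_{T\setminus U}=\mathbf y_{T\setminus U}$. If $\mathbf y$ is drawn from the distribution of $\mathbf x$, then for every fixed $U$:

- the mean of $\boldsymbol\mu^{U,\mathbf y}$ consists of the unconditional marginals of $\mathbf x$;
- the mean of $H(\mu^{U,\mathbf y}_t)$ is $H(x_t\,|\,\mathbf x_{T\setminus U})$, which is zero unless $t\in U$;
- the mean of $I(\mu^{U,\mathbf y}_{tt'})$ is $I(x_t;x_{t'}\,|\,\mathbf x_{T\setminus U})$, which is zero unless $t,t'\in U$.

Substituting $\boldsymbol\mu^{U,\mathbf y}$ into (3) and averaging over $\mathbf y$ therefore gives

$$B(\mathbf g)\ge A+b_U\qquad\text{for all }U\subseteq T.\tag{9}$$

Inequality (9) cannot simply be inserted into (8), because $\int_0^1\mathrm ds/s$ diverges. However, a small set $U$ leaves most of the graph fixed at $\mathbf y$. In the relaxation, that part can be used by other sets.

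**Definition 3.** *A* **packing** *assigns a number $m_U\ge0$ to each non-empty $U\subseteq T$ so that*

$$\sum_{U\ni t}m_U\le1\quad(t\in T),\qquad\sum_{U\cap\{t,t'\}\ne\emptyset}m_U\le1\quad(\{t,t'\}\in E).\tag{10}$$

The total $\sum_Um_U$ may be much larger than one.

**Lemma 2.** *Every packing satisfies $\bar B(\mathbf g)\ge A+\sum_Um_Ub_U$.*

*Proof.* For each variable $t$, let $V_t$ be a random set that equals $U$ with probability $m_U$ for each $U\ni t$, and is empty otherwise. For each pair in $E$, let $V_{tt'}$ equal $U$ with probability $m_U$ for each $U$ meeting $\{t,t'\}$, and be empty otherwise. These distributions exist by (10). We do not need a joint distribution of these sets.

Fix $\mathbf y$. Let $\nu_t$ be the distribution of the belief $\mu_t^{V_t,\mathbf y}$. Let $\nu_{tt'}$ be the distribution of the pair of beliefs $\langle\mu_t^{V_{tt'},\mathbf y},\mu_{t'}^{V_{tt'},\mathbf y}\rangle$.

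For every $U$ not containing $t$, the belief $\mu_t^{U,\mathbf y}$ is the point mass at $y_t$. So both $\nu_t$ and the first marginal of $\nu_{tt'}$ put mass $m_U$ on $\mu_t^{U,\mathbf y}$ for each $U\ni t$, and the remaining mass on that point mass. The same holds for $t'$. Hence $\boldsymbol\nu$ is a finitely supported relaxed labeling of $\hat{\mathbf g}$.

Using $\pi=\mu_{tt'}^{V_{tt'},\mathbf y}$ in (4), we obtain

$$\bar B(\mathbf g)\ge\sum_{t}\mathbb E\Big[g_t\,\mu_t^{V_t,\mathbf y}+H\big(\mu_t^{V_t,\mathbf y}\big)\Big]+\sum_{\{t,t'\}\in E}\mathbb E\Big[g_{tt'}\,\mu_{tt'}^{V_{tt'},\mathbf y}-I\big(\mu_{tt'}^{V_{tt'},\mathbf y}\big)\Big],\tag{11}$$

where $g_t\mu_t$ and $g_{tt'}\mu_{tt'}$ denote expected weights.

Now average over $\mathbf y$, drawn from the distribution of $\mathbf x$ independently of the random sets. By the three properties above, the linear terms sum to $A$, the entropies to $\sum_Um_U\sigma_U$, and the mutual informations to $\sum_Um_Uj_U$. ∎

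*Proof of Theorem 1.* For non-empty $U$, put

$$m_U=\frac23\int_0^1\Pr(U_s=U)\,\frac{\mathrm ds}s .\tag{12}$$

The set $U_s$ contains a given variable with probability $s$ and meets a given pair with probability $s(2-s)$. So the two sums in (10) are

$$\frac23\int_0^1\mathrm ds=\frac23\qquad\text{and}\qquad\frac23\int_0^1(2-s)\,\mathrm ds=1 .$$

Thus (12) is a packing. By (6), (8) and Lemma 2,

$$F(\mathbf g)\le A+\sum_Um_Ub_U+\frac L3\le\bar B(\mathbf g)+\frac L3.\tag{13}$$

∎

The label set enters only through $\sum_tH(x_t)\le L$. If the variables have different label sets $X_t$, the error term is $\frac13\sum_t\log|X_t|$.

### 3.3 The Constant Is Optimal

**Example 1.** Take a list of triangles of $\langle T,E\rangle$ in which every variable occurs exactly $r$ times, and let $q=d^r$. A label of $t$ consists of one symbol from $\{1,\dots,d\}$ for each listed triangle through $t$. Two neighboring labels have weight $0$ if they agree on all their common triangles, and $-\infty$ otherwise. All $g_{t,x}$ are $0$. There are $nr/3$ triangles, so $Z=q^{n/3}$.

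For a belief $p$ of $t$, let $\varphi_{tt',p}$ be half the entropy, under $p$, of the symbols that $t$ shares with $t'$. Each symbol of $t$ is shared with exactly two neighbors. Shearer's inequality [4] therefore gives $H(p)\le\sum_{t'\in N_t}\varphi_{tt',p}$.

If $\pi$ has finite weight in (4), the shared symbols of its two coordinates coincide. Then $I(\pi)\ge\varphi_{tt',p}+\varphi_{t't,p'}$. Hence $\bar F_{\max}(\hat{\mathbf g},\boldsymbol\varphi)\le0$. A single feasible labeling gives $B(\mathbf g)\ge0$, so by (5),

$$B(\mathbf g)=\bar B(\mathbf g)=0,\qquad F(\mathbf g)=\frac n3\log q .$$

Disjoint triangles give equality in Theorem 1 for every $q$. For every $n\ge3$, the triangles $\{i,i+1,i+2\}$ modulo $n$ give a connected example with $r=3$ and degrees at most $4$. If $q$ is not a cube, we forbid the surplus labels and get $Z/Z_B=\lfloor q^{1/3}\rfloor^n$.

**Example 2.** It matters that the constraints are pairwise and that each pair occurs once. Consider $n$ separate copies of the constraint $x_1+\dots+x_n\equiv0\pmod q$. In the Bethe entropy of this factor graph, each copy subtracts its total correlation, which is at least $\max_tH(\mu_t)$. So $Z_B=1$, while $Z=q^{n-1}$.

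## 4 Error of the Bethe Approximation

In this section we replace $\bar B$ by the ordinary Bethe approximation.

**Theorem 2.** *Every problem $\mathbf g$ satisfies*

*(a) $F(\mathbf g)\le B(\mathbf g)+\frac n3\log q+|E|\log(|E|+1)$;*

*(b) $F(\mathbf g)\le B(\mathbf g)+(\frac13+4\varepsilon)\,n\log q+\lceil\varepsilon^{-2}\rceil\,|E|$ for all $0<\varepsilon<1$;*

*(c) $F(\mathbf g)\le B(\mathbf g)+0.382\,n\log q$.*

By (a) and Example 1, for each $n\ge3$ the supremum of $Z/Z_B$ equals $q^{n/3}$ up to a factor depending only on $n$. Part (b) makes the exponent uniform in $n$. Over all graphs with degrees at most a given $D\ge4$, the supremum of $\log(Z/Z_B)/(n\log q)$ tends to $1/3$ as $q\to\infty$. Part (c) has no additive term and is informative for every $q$ and every graph.

### 4.1 Packings with Few Sets

**Lemma 3.** *If a packing has at most $r$ positive entries, then*

$$B(\mathbf g)\ge A+\sum_Um_Ub_U-|E|\log(r+1).$$

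*Proof.* In the proof of Lemma 2, fix $\mathbf y$ and put $\mu_t=\mathbb E\,\mu_t^{V_t,\mathbf y}$ and $\mu_{tt'}=\mathbb E\,\mu_{tt'}^{V_{tt'},\mathbf y}$. Since $\boldsymbol\nu$ is a relaxed labeling of $\hat{\mathbf g}$, this $\boldsymbol\mu$ is a relaxed labeling of $\mathbf g$.

We compare its objective in (3) with the right side of (11). The linear terms agree. By concavity, $H(\mu_t)\ge\mathbb E\,H(\mu_t^{V_t,\mathbf y})$. Draw $V=V_{tt'}$ and then $\langle z,z'\rangle$ from $\mu_{tt'}^{V,\mathbf y}$. As $V$ takes at most $r+1$ values,

$$I(\mu_{tt'})=I(z;z')\le I(z;z'\,|\,V)+H(V)\le\mathbb E\,I\big(\mu_{tt'}^{V,\mathbf y}\big)+\log(r+1).$$

So $B(\mathbf g)$ is at least the right side of (11) minus $|E|\log(r+1)$. Averaging over $\mathbf y$ finishes the proof. ∎

*Proof of Theorem 2(a).* An isolated variable contributes equally to $F$ and $B$, so assume there is none. Then the $|E|$ pair constraints in (10) imply the other ones, and the packings form a bounded polytope. The function $\sum_Um_Ub_U$ attains its maximum at a vertex, which has at most $|E|$ positive entries. Its value there is at least its value at (12). Apply Lemma 3 and the first inequality in (13). ∎

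*Proof of Theorem 2(b).* Let $k=\lceil\varepsilon^{-2}\rceil$ and $c=B(\mathbf g)-A+k|E|$. By (9) with $U=\emptyset$, we have $c\ge0$. Fix $s\in[\varepsilon,1]$, and put $i=\lceil sk\rceil$ and $u=(1+\varepsilon)^2s(2-s)$.

Give each variable a uniformly random one of $k$ colors, and mark it with probability $sk/i$, all independently. For each set $C$ of $i$ colors, let $U^C$ consist of the marked variables with color in $C$. Each $U^C$ is distributed as $U_s$.

For every outcome, the fraction of sets $C$ for which $U^C$ meets a given variable or pair is at most

$$\frac ik\Big(2-\frac{i-1}{k-1}\Big)\le\Big(s+\frac1k\Big)\Big(2-s+\frac1k\Big)\le u .$$

Give each $U^C$ the weight $1/\big(u\binom ki\big)$, dropping empty sets and merging equal ones. This is a packing with fewer than $2^k$ positive entries. Lemma 3, averaged over the outcomes, gives $b(s)\le uc$.

For $s<\varepsilon$ we use $b(s)\le sL$. Then (8) gives

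$$H(\mathbf x)\le\frac L3+\varepsilon L+(1+\varepsilon)^2c .$$

If $c\le L$, the right side is at most $c+(\frac13+4\varepsilon)L$. If $c>L$, then $H(\mathbf x)\le c$ anyway. In both cases (6) gives the claim. ∎

### 4.2 A Bound without the Additive Term

*Proof of Theorem 2(c).* Now let $c=B(\mathbf g)-A$. By (9), $c\ge0$ and $b(s)\le c$ for all $s$. The second relation in (7) gives $s\sigma'\ge3\sigma-2c$, so $(\sigma(s)-\frac23c)/s^3$ is non-decreasing. Hence

$$\sigma(s)\le\tfrac23c+\big(L-\tfrac23c\big)s^3 .$$

The same relation gives $s\sigma'\ge\sigma$, so $\sigma(s)/s$ is non-decreasing. For $0<z<1$ and $\gamma=(1+2z^3)/3$, we obtain

$$H(\mathbf x)=\int_0^1\frac{\sigma(s)}s\,\mathrm ds\le\sigma(z)+\int_z^1\frac{\sigma(s)}s\,\mathrm ds\le\gamma L+\tfrac23c\,\Big(1+\log\frac1z-\gamma\Big).$$

Take $z=5/12$. Then $0.381<\gamma<0.382$ and $\log(1/z)<0.876$, so the last bracket is less than $3/2$. Thus $H(\mathbf x)\le0.382L+c$, and (6) finishes the proof. ∎

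### 4.3 Attractive Problems

Whenever the relaxation of the belief problem is tight, Theorem 1 applies to $B$ itself. Call a problem **attractive** if $X=\{0,1\}$, the weights are finite, and $g_{tt',00}+g_{tt',11}\ge g_{tt',01}+g_{tt',10}$ for all pairs.

**Theorem 3.** *Every attractive problem satisfies $Z_B\le Z\le2^{n/3}Z_B$. The constant $1/3$ cannot be decreased.*

*Proof.* The left inequality is Ruozzi's theorem [12]. For the right one, it suffices to show $\bar B=B$. We use the supermodularity of the belief problem, which is known [7, 19] and which we recall.

Identify a belief with its probability of label $1$. For $p,p'\in(0,1)$, the maximizer $\pi$ in (4) is positive and satisfies

$$\frac{\pi_{00}\pi_{11}}{\pi_{01}\pi_{10}}=\exp(g_{tt',00}+g_{tt',11}-g_{tt',01}-g_{tt',10})\ge1 .$$

Implicit differentiation gives

$$\frac{\partial^2\hat g_{tt',pp'}}{\partial p\,\partial p'}=\Big(\frac1{\pi_{01}\pi_{10}}-\frac1{\pi_{00}\pi_{11}}\Big)\Big/\sum_{x,x'}\frac1{\pi_{xx'}}\ \ge0 .$$

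The function $\hat g_{tt',pp'}$ is continuous by (16) below, so it is supermodular on $[0,1]^2$.

Given $\boldsymbol\nu$, draw one uniform $\omega\in(0,1)$ and label each $t$ by the $\omega$-quantile of $\nu_t$. Among all couplings of two distributions on the line, the quantile coupling maximizes the mean of any supermodular function. So this random labeling of $\hat{\mathbf g}$ has mean weight at least $\hat{\mathbf g}\boldsymbol\nu$. Hence $B\ge\bar B$.

For sharpness, take disjoint triangles in Example 1 with $q=2$ and replace $-\infty$ by $-W$. As $W\to\infty$, we have $Z\to2^{n/3}$. Also $Z_B\to1$, since the objective in (3) decreases to its limit on a compact set. ∎

## 5 Comparison with the Best Local Bound

An **$M$-cover** of $\mathbf g$ is a problem with $M$ copies of each variable, in which each variable pair is replaced by a perfect matching between the copies of its ends. The weights are copied from $\mathbf g$.

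**Definition 4.** *A number $u$ is a* **local bound** *for $\mathbf g$ if $F(\mathbf g')\le Mu$ for every $M$ and every $M$-cover $\mathbf g'$. The least local bound is*

$$F^*(\mathbf g)=\sup_{M,\ \mathbf g'}\frac{F(\mathbf g')}M.\tag{14}$$

The bounds of [23, 18] are local, because reparameterizations and forests lift to covers.

More generally, suppose that the variables run one deterministic message-passing program without unique identifiers. Suppose also that on every problem they output numbers whose sum is at least $F$. On a cover, each copy behaves as its original [2], so the sum is a local bound. Thus $F^*$ limits what any such network algorithm can certify.

In the max-sum case, the least local bound is $\mathrm{LP}(\mathbf g)$ [14]. Hence $\mathrm{LP}(\mathbf g)+L$ is a local bound on $F$ that exceeds $F^*$ by at most $L$. This is the trivial guarantee.

### 5.1 Guarantee for the New Bound

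We use Vontobel's theorem [16], in the form stated in [12]. If $\bar Z_K$ is the mean partition function of a $K$-cover of a problem, with the matchings chosen independently and uniformly, then $\limsup_{K\to\infty}\frac1K\log\bar Z_K$ is the Bethe approximation $B$ of that problem.

**Theorem 4.** *Every problem satisfies*

$$\bar B(\mathbf g)\le F^*(\mathbf g)\le\bar B(\mathbf g)+\frac n3\log q .$$

*The left inequality remains true if (14) is restricted to covers whose girth exceeds any given number.*

*Proof.* Let $\mathbf g'$ be an $M$-cover. Averaging a relaxed labeling of its belief problem over the copies of each variable and pair gives a relaxed labeling of $\hat{\mathbf g}$. So $\bar B(\mathbf g')\le M\bar B(\mathbf g)$. Theorem 1, applied to $\mathbf g'$, gives the right inequality.

For the left one, take $\boldsymbol\nu$ with $\hat{\mathbf g}\boldsymbol\nu>-\infty$. The relaxed labelings supported within the support of $\boldsymbol\nu$ form a rational polytope. We may therefore assume that $\boldsymbol\nu$ is rational, with common denominator $M$, without decreasing $\hat{\mathbf g}\boldsymbol\nu$.

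Give the belief $p$ to $M\nu_{t,p}$ copies of $t$. Choose the matchings so that $M\nu_{tt',pp'}$ copies of $\{t,t'\}$ join $p$ to $p'$. The resulting cover has $B(\mathbf g')\ge M\hat{\mathbf g}\boldsymbol\nu$.

Every finite graph has finite covers of arbitrarily large girth, and the assignment of beliefs lifts to them. So we may also assume that $\mathbf g'$ has the required girth. A $K$-cover of $\mathbf g'$ is a $KM$-cover of $\mathbf g$ and has no smaller girth. By Vontobel's theorem, the supremum of $F/(KM)$ over these covers is at least $\hat{\mathbf g}\boldsymbol\nu$. ∎

Theorems 1 and 4 give a statement that does not mention the Bethe approximation. For every $\varepsilon>0$, every problem has $M$-covers of arbitrarily large girth whose partition function $Z'$ satisfies

$$(Z')^{1/M}\ge(1-\varepsilon)\,q^{-n/3}Z .$$

Disjoint triangles again show that $1/3$ is optimal, since their covers of girth $\ell$ have $F(\mathbf g')/M\le L/\ell$.

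### 5.2 Earlier Bounds Have Only the Trivial Guarantee

A tree-reweighted bound [18] has the form

$$\max_{\boldsymbol\mu}\Big[\mathbf g\boldsymbol\mu+\sum_tH(\mu_t)-\sum_{\{t,t'\}\in E}\rho_{tt'}I(\mu_{tt'})\Big],\tag{15}$$

where $\rho_{tt'}\ge0$ and $\sum\rho_{tt'}\le n-1$. The optimal sum-product arc consistency bound has $+H(\mu_{tt'})$ in place of $-\rho_{tt'}I(\mu_{tt'})$ [23, Theorem 7]. It is therefore at least (15).

**Theorem 5.** *For every large $q$ there is a problem with $n=q$ variables such that $0\le F^*(\mathbf g)=O(n\log\log q)$, while (15) is at least $n\log(q/4)$ for every choice of $\boldsymbol\rho$.*

*Proof.* Take the complete graph and $X=\mathbb Z_q$. Orient each pair, and choose a random set $D_{tt'}\subseteq\mathbb Z_q$ by independent fair coin tosses. Let $g_{tt',xx'}$ be $0$ if $x-x'\in D_{tt'}$ and $-\infty$ otherwise. Let $g_{t,x}=0$.

Put $k=\lceil4\log_2q\rceil$. With probability tending to one:

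1. every $D_{tt'}$ has at least $q/4$ elements;
2. any labeling of any $k$ neighbors of a variable is compatible with fewer than $k$ of its labels.

The first claim follows from Hoeffding's inequality. For the second, there are at most $q^{3k+1}$ ways to choose the variable, $k$ labeled neighbors, and $k$ distinct labels. Each choice is compatible with probability $2^{-k^2}\le q^{-4k}$. Fix sets with both properties.

The uniform distributions on the allowed label pairs form a relaxed labeling with $\mathbf g\boldsymbol\mu=0$, uniform $\mu_t$, and $I(\mu_{tt'})\le\log4$. This gives the bound on (15), and also $F^*\ge\mathrm{LP}=0$.

Property 2 holds in every $M$-cover. Select each variable of the cover independently with probability $q^{-1/2}$. For large $q$, a variable has fewer than $k$ selected neighbors with probability at most $q^{-1/2}$. Adding such variables to the selected ones, we find a set $R$ of at most $2nM/\sqrt q$ variables such that every other variable has at least $k$ neighbors in $R$. So the cover has at most $q^{|R|}k^{nM}$ feasible labelings, and

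$$F^*(\mathbf g)\le n\,\big(2q^{-1/2}\log q+\log k\big).$$

∎

Both earlier bounds can thus exceed $F^*$ by $(1-o(1))L$, whereas the bound of Theorem 1 never exceeds it by more than $L/3$.

## 6 Computing the Bound by Max-sum Diffusion

The belief problem has infinitely many labels. As in [7, 19], we restrict them to a grid. Let $\hat{\mathbf g}^K$ be the restriction of $\hat{\mathbf g}$ to the beliefs whose entries are multiples of $1/K$. It is an ordinary max-sum CSP with at most $(K+1)^{q-1}$ labels.

**Theorem 6.** *Let all weights lie in $[-W,W]$, let $K\ge2q$, and put $\delta=q/K$. Then*

$$\mathrm{LP}(\hat{\mathbf g}^K)\le\bar B(\mathbf g)\le\mathrm{LP}(\hat{\mathbf g}^K)+\varepsilon_K,\qquad\varepsilon_K=(2n+4|E|)\,W\delta+n\,\big(H_2(\delta)+\delta\log q\big),$$

*where $H_2$ is the binary entropy function.*

*Proof.* The left inequality is clear. Round each belief $p$ to a grid belief $\tilde p$ at total variation distance at most $\delta$. There is a random map that turns a label distributed as $p$ into one distributed as $\tilde p$, and changes it with probability at most $\delta$.

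Apply such maps independently to the two coordinates of the maximizer $\pi$ in (4). The mutual information does not increase, and the pair changes with probability at most $2\delta$. Hence

$$\hat g_{tt',\tilde p\tilde p'}\ge\hat g_{tt',pp'}-4W\delta.\tag{16}$$

This argument applies to any beliefs at distance at most $\delta$, so it also proves the continuity used in §4.3.

By Fano's inequality, $\hat g_{t,\tilde p}\ge\hat g_{t,p}-2W\delta-H_2(\delta)-\delta\log q$. Rounding all beliefs thus maps a relaxed labeling of $\hat{\mathbf g}$ to one of $\hat{\mathbf g}^K$ and loses at most $\varepsilon_K$. ∎

By Theorems 1 and 6, every $\boldsymbol\varphi$ gives the certified bound

$$F(\mathbf g)\le\bar F_{\max}(\hat{\mathbf g}^K,\boldsymbol\varphi)+\varepsilon_K+\frac n3\log q.\tag{17}$$

In particular, max-sum diffusion can be run on $\hat{\mathbf g}^K$ and stopped at any time. It converges to an arc consistent problem [17], which need not be optimal [23]. For optimal $\boldsymbol\varphi$, the right side of (17) exceeds $F^*(\mathbf g)$ by at most $L/3+\varepsilon_K$.

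Each pair weight in (4) is the value of a concave maximization in $q^2$ unknowns. So for fixed $q$, linear programming gives $\bar B(\mathbf g)$ within $\varepsilon$ in time polynomial in $n$, $W$ and $1/\varepsilon$.

Finally, $\mathrm{LP}\le\bar B\le F^*\le\mathrm{LP}+L$ implies that $\bar B(\beta\mathbf g)/\beta\to\mathrm{LP}(\mathbf g)$ as $\beta\to\infty$. Like the sum-product bound of [23], the new bound has the optimal max-sum arc consistency bound as its zero temperature limit.

## 7 Conclusion

In §3 we proved that max-sum arc consistency, applied to beliefs, bounds the partition function of every pairwise model up to the factor $q^{n/3}$, and that this factor is attained. This is Theorem 1, and its key step is the packing of conditional marginals in Lemma 2.

In §4 we transferred the result to the ordinary Bethe approximation. The exponent $1/3$ is sharp for large label sets, and the factor $2^{n/3}$ is sharp for attractive problems. We have not proved $Z\le q^{n/3}Z_B$ without an extra factor for all problems. The least $\gamma$ such that $Z\le q^{\gamma n}Z_B$ always holds lies between $1/3$ and $0.382$.

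In §5–6 we showed that the new bound is within $q^{n/3}$ of the best local bound and can be computed by the usual max-sum methods. The guarantee concerns the worst case, and on a particular instance a tree-reweighted bound may be smaller. The number of grid beliefs grows exponentially with $q$, so large label sets need a better way of choosing them. It also remains open whether the constant $1/3$ improves to $1/\ell$ on graphs of girth $\ell$.
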